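# Sharp limits of filtering in the computation of nonnormal matrix exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Zhang, Zhu and Hu compute large sparse matrix exponentials by discarding small entries during scaling and squaring. They leave open how much may be discarded when the matrix $H$ is nonnormal, and suggest the filtering parameter $a=1/\|H\|$. We solve the worst-case form of this problem, in exact arithmetic and in the spectral norm. The basis is the inequality $\|e^{tH}\|\le e^{\|H\|/\pi}\|e^H\|^t$ for $0\le t\le1$, in which $1/\pi$ is optimal. Over matrices of all dimensions with $\|H\|\le h$, the largest relative condition number of the exponential is asymptotic to $\frac{\sqrt3}{4}h^{-1/2}e^{2h/\pi}$. Suppose that there are $N\ge\log_2h$ squarings, and that the discarded parts are restricted only in norm, relative to powers of $\|e^H\|$. Then the largest safe parameter is asymptotic to $\frac4{\sqrt3}h^{3/2}e^{-2h/\pi}/(N-\frac12\log_2h)$. We also find the optimal exponent, which is strictly worse, when the discarded parts are measured against the intermediate exponentials. Finally, we construct matrices of fixed bandwidth on which the original algorithm loses all accuracy unless $a$ is exponentially small. Their exponent tends to $2/\pi$ as the bandwidth grows.

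# 1. Introduction

The exponential of a matrix $H\in\mathbb C^{n\times n}$,

$$e^H=\sum_{k=0}^\infty\frac{H^k}{k!},\tag{1.1}$$

propagates the linear systems of control, vibration and diffusion. It is usually computed by the scaling and squaring algorithm (SSA), which approximates $e^{H2^{-N}}$ and squares the result $N$ times. In Ref. [1], Wu, Zhang, Zhu and Hu adapted the SSA to large sparse matrices by filtering, that is, by removing small entries after each product. The amount removed is controlled by a parameter $a$. For normal matrices, their first-order analysis justifies $a=1/(N+1)$. For nonnormal matrices they propose $a=1/\|H\|$, under the hypothesis that a measure $h_s$ of nonnormality is $O(\|H\|/(N+1))$. They pose the determination of the parameter as an open question.

The difficulty is the hump described in Ref. [2]: intermediate exponentials can be much larger than the final one suggests. We measure it by

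$$p_H(t)=\frac{\|e^{tH}\|}{\|e^H\|^t},\qquad0\le t\le1.\tag{1.2}$$

In Ref. [3], the sensitivity of $e^H$ was related to these intermediate norms. In Ref. [4, Section 10.2], the relative condition number is bounded by $\|H\|e^{\|H\|}/\|e^H\|$, which is at most $\|H\|e^{2\|H\|}$. In Ref. [5], absolute condition numbers were bounded through the numerical range. In Ref. [6], the peak of a stable exponential was compared sharply with its best Lyapunov bound. Closest to our method is Ref. [7], where intermediate norms of holomorphic semigroups were estimated by passing to complex time.

In terms of $\|H\|$ alone, submultiplicativity gives $p_H(t)\le e^{\|H\|/2}$, and Hirschman's form of the three-lines theorem [8] gives $p_H(\frac12)\le e^{0.372\|H\|}$. We know of no earlier determination of the true growth. Three questions therefore arise.

1) How large can the hump, the condition number and $h_s$ be when $\|H\|\le h$?

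2) What is the largest filtering parameter that guarantees the requested accuracy for all such matrices?

3) Is a much larger parameter permitted when $H$ is banded and only the smallest entries are removed?

Section 2 recalls the filtering rules. In Section 3, we prove that $p_H(t)\le e^{\|H\|/\pi}$ and find the asymptotics of the largest hump and the largest condition number, with their leading constants. Section 4 gives the optimal exponent for $h_s$ and answers the second question, with errors of all orders included. In Section 5, a banded example shows that neither restriction in the third question removes the exponential loss. Section 6 contains the conclusions.

The norm is the spectral norm unless another is named, arithmetic is exact, and suprema over matrices include all dimensions. Asymptotic notation refers to $h\to\infty$, and $\mathbb D$ is the open unit disk. As in Ref. [1], the real bandwidth $\lambda(H)$ is the least sum of the upper and lower bandwidths over all symmetric permutations of $H$.

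# 2. Existing filtering rules

Let $t_s=2^{s-N}$ and $F_s=e^{t_sH}$ for $0\le s\le N$. Algorithm 4.2 of Ref. [1] approximates $F_0$ by a Taylor polynomial of degree $M$. Its estimate of the relative truncation error at stage $s$ is $r_s=t_sr_N$, where

$$r_N=\frac{2^N}{M!}\sum_{k=0}^\infty\frac{x^{M+1+k}}{k!\,(M+1+k)},\qquad x=\|H\|2^{-N}.\tag{2.1}$$

The pair $(M,N)$ minimizes $M2^N$ subject to $x\le1$ and $r_N\le\varepsilon_{\rm tol}$.

To isolate the error caused by filtering, we start from the exact $F_0$ and write $\varepsilon$ in place of $r_N$. The Taylor phase is restored in Section 5. If $B_s$ is the part discarded at stage $s$, the iteration is

$$\hat F_0=F_0-B_0,\qquad\hat F_s=\hat F_{s-1}^2-B_s\quad(1\le s\le N).\tag{2.2}$$

The algorithm stores $\hat T_s=\hat F_s-I$, which makes no difference in exact arithmetic. We consider two rules:

$$\text{(I)}\quad\|B_s\|\le a\varepsilon t_s\|F_s\|,\qquad\qquad\text{(II)}\quad\|B_s\|\le a\varepsilon t_s\|e^H\|^{t_s}.$$

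They coincide for normal matrices. Rule (I) is the one analyzed in Section 4.2 of Ref. [1], where the measure of nonnormality is

$$h_s(H)=\frac1m\sum_{j=0}^{m-1}p_H\Big(\frac jm\Big)\,p_H\Big(\frac1m\Big)\,p_H\Big(\frac{m-1-j}m\Big),\qquad m=2^{N-s}.\tag{2.3}$$

The squaring phase of Algorithm 4.2 actually tests $\|B_s\|\le a\varepsilon t_s$, up to a fixed slack factor. This test is rule (II) when $\|e^H\|=1$, and it implies rule (II) when $\|e^H\|\ge1$.

**Definition 2.1** *Fix $h>0$, $N$ and $0<\varepsilon\le1$. A parameter $a$ is safe for a rule if $\|\hat F_N-e^H\|\le\varepsilon\|e^H\|$ for every $H$ with $\|H\|\le h$ and all matrices $B_s$ obeying the rule. The suprema of the safe parameters for the two rules are denoted $a_{\rm I}$ and $a_{\rm II}$.*

As in the analysis of Ref. [1], this definition restricts only the norms of the $B_s$.

# 3. Growth of matrix exponentials

The hump is governed by one scalar analytic function. We first study this function, then derive the upper bounds, and finally construct matrices that attain them.

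## 3.1 An extremal function

For $\gamma\in[-1,1]$, let $\omega=\gamma+i\sqrt{1-\gamma^2}$ and

$$G(z)=\frac{1-2\gamma z+z^2}{2\pi iz}\log\frac{1-\bar\omega z}{1-\omega z}-\frac{\arcsin\gamma}\pi(z-\gamma),\tag{3.1}$$

where the logarithm vanishes at $0$. This function is analytic in $\mathbb D$, continuous on $\overline{\mathbb D}$, and real on $[-1,1]$. It equals $(1\mp z)/2$ when $\gamma=\pm1$. For $0\le t\le1$, put $\tau=t-\frac12$ and

$$\Phi(z)=G(z)+\tau(z-\gamma),\qquad\varphi_\gamma(t)=\min_{-1\le x\le1}\Phi(x),\qquad w(z)=\tfrac12-G'(z),\tag{3.2}$$

$$\psi(x)=\max\{t(x-\gamma),(t-1)(x-\gamma)\}\ge0.$$

For $|\gamma|<1$, the points $\omega,\bar\omega$ divide the unit circle into a right arc, where $\operatorname{Re}z>\gamma$, and a left arc. The function $G$ extends analytically across both open arcs, and $w$ grows at most logarithmically at $\omega,\bar\omega$. Such growth does not affect the maximum principle in the disk or the half-disk. Indeed, one can subtract a positive multiple of $\operatorname{Re}[(1-\omega z)^{-1/2}+(1-\bar\omega z)^{-1/2}]$ and let the multiple tend to zero.

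**Lemma 3.1** *Let $|\gamma|<1$. Then*

(a) *$\operatorname{Re}G(z)\ge\frac12|\operatorname{Re}z-\gamma|$ on $\overline{\mathbb D}$, or equivalently $\operatorname{Re}\Phi(z)\ge\psi(\operatorname{Re}z)$, with equality exactly on the circle;*

(b) *$zw=|w|$ on the right arc, and $z(w-1)=|w-1|$ on the left arc;*

(c) *$G''>0$ on $(-1,1)$, and $\operatorname{Re}G(x+iy)$ is strictly decreasing in $|y|$.*

***Proof.*** (a) On the circle, $(1-2\gamma z+z^2)/z=2(\operatorname{Re}z-\gamma)$. The imaginary part of the logarithm is $\arcsin\gamma+\pi/2$ on the right arc and $\arcsin\gamma-\pi/2$ on the left arc. This gives equality on the circle. The harmonic functions $\operatorname{Re}[G\mp(z-\gamma)/2]$ have nonnegative boundary values and are not identically zero, so they are positive in $\mathbb D$.

(b) Let $P=G-(z-\gamma)/2$. On the right arc, $\operatorname{Re}P$ has zero tangential derivative and nonpositive outward derivative. Hence $zP'=-zw$ is real and nonpositive. On the left arc, use $G+(z-\gamma)/2$, whose derivative is $1-w$.

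(c) By (b), $\operatorname{Im}w\le0$ on the upper semicircle, and $\operatorname{Im}w=0$ on the diameter. By (a), $G$ is not affine, so $w$ is not constant. Thus $\partial_y\operatorname{Re}G=\operatorname{Im}w<0$ in the upper half-disk. Hopf's boundary lemma gives $w'=\partial_y\operatorname{Im}w<0$ on $(-1,1)$. ■

It follows that $J_\gamma=(w(1),w(-1))$ is a nonempty subinterval of $[0,1]$. Since $\Phi'=t-w$, for $t\in J_\gamma$ the minimum in (3.2) is attained at the unique $\xi\in(-1,1)$ with $w(\xi)=t$. To the left and to the right of $J_\gamma$, respectively, $\varphi_\gamma(t)$ equals

$$\Phi(1)=t(1-\gamma)\qquad\text{and}\qquad\Phi(-1)=(1-t)(1+\gamma).\tag{3.3}$$

**Lemma 3.2** *The function $\varphi_\gamma(t)$ is jointly continuous, nonnegative and concave in $t$, and it vanishes at $t=0,1$. There is an absolute constant $c>0$ such that*

$$\varphi_\gamma(t)\le\frac1\pi-c(\gamma^2+\tau^2).\tag{3.4}$$

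*Near $\gamma=\tau=0$,*

$$\varphi_\gamma(t)=\frac1\pi-Q(\gamma,\tau)+O\big((|\gamma|+|\tau|)^3\big),\qquad Q(\gamma,\tau)=\frac{\gamma^2}\pi-\frac{\gamma\tau}2+\frac{3\pi\tau^2}8.\tag{3.5}$$

***Proof.*** The boundary values of $\operatorname{Re}G$ depend uniformly continuously on $\gamma$, which gives continuity. A minimum of affine functions of $t$ is concave. Nonnegativity and the values at $t=0,1$ follow from Lemma 3.1(a) and Eq. (3.3).

Expanding Eq. (3.1) gives

$$\pi G(z)=1+\tfrac12\gamma^2-2\gamma z+\tfrac23z^2+O\big((|\gamma|+|z|)^3\big).$$

Hence $\xi=\frac32\gamma-\frac{3\pi}4\tau+O(\gamma^2+\tau^2)$, and substitution gives Eq. (3.5). The form $Q$ is positive definite.

For $\gamma\ne0$,

$$\varphi_\gamma(t)\le G(\gamma)=\frac{(1-\gamma^2)\arcsin\gamma}{\pi\gamma}\le\frac{\sqrt{1-\gamma^2}}\pi<\frac1\pi.$$

For $\gamma=0$ and $\tau\ne0$, we have $\Phi(0)=1/\pi$ and $\Phi'(0)\ne0$, so again $\varphi_0(t)<1/\pi$. Compactness and Eq. (3.5) now give Eq. (3.4). ■

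## 3.2 Upper bound of the hump

**Theorem 3.3** *In any induced matrix norm, let $\|H\|\le h$, and define $\gamma\in[-1,1]$ by $\|e^H\|=e^{\gamma h}$. Then*

$$p_H(t)\le e^{h\varphi_\gamma(t)}\le e^{h/\pi},\qquad0\le t\le1.\tag{3.6}$$

***Proof.*** The estimates $\|e^{tH}\|\le e^{th}$ and $\|e^{tH}\|\le\|e^H\|e^{(1-t)h}$ give $p_H(t)\le e^{h\Phi(\pm1)}$. It remains to treat $|\gamma|<1$ and $t\in J_\gamma$.

Let $X=H-\gamma hI$, so that $\|e^X\|=1$. The function

$$U(z)=\log\|e^{w(z)X}\|-h\operatorname{Re}\big[G(z)+(w(z)-\tfrac12)(z-\gamma)\big]$$

is subharmonic in $\mathbb D$ and grows at most logarithmically at $\omega,\bar\omega$. On the right arc, Lemma 3.1(b) gives

$$\log\|e^{wX}\|\le h|w|-\gamma h\operatorname{Re}w=h\operatorname{Re}[w(z-\gamma)].$$

There $\operatorname{Re}[G-(z-\gamma)/2]=0$, so $U\le0$. On the left arc,

$$\log\|e^{wX}\|\le\log\|e^{(w-1)X}\|\le h\operatorname{Re}[(w-1)(z-\gamma)].$$

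There $\operatorname{Re}[G+(z-\gamma)/2]=0$, so again $U\le0$. The maximum principle gives $U(\xi)\le0$, which is the first inequality. The second follows from Eq. (3.4). ■

To obtain leading constants we use Laplace's method in the following form. Let $(\gamma,t)$ range over a compact set on which $|\gamma|<1$ and $t\in J_\gamma$. Let $V$ be analytic functions, depending on $h$, with $|V|\le2$ and $V\to1$ uniformly in the parameters and on compact subsets of $\mathbb D$. By Lemma 3.1(c), the restriction of $\operatorname{Re}\Phi$ to a vertical chord has a unique maximum, which is nondegenerate and lies on the real axis. Also $\Phi'(\xi)=0$. Therefore, uniformly for real $x$ with $|x-\xi|\le1/h$,

$$\frac1{2\pi}\int(e^{h\Phi}V)(\xi+iy)\,dy\ \sim\ \frac1{2\pi}\int|e^{h\Phi}V|(x+iy)\,dy\ \sim\ Z:=\frac{e^{h\varphi_\gamma(t)}}{\sqrt{2\pi hG''(\xi)}},\tag{3.7}$$

where the integrals run over the chords. Since $G''(0)=4/(3\pi)$ at $\gamma=0$, Eq. (3.5) gives

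$$Z\sim Ke^{-hQ(\gamma,\tau)}\quad\text{for }|\gamma|+|\tau|\le h^{-2/5},\qquad K:=\sqrt{\frac3{8h}}\,e^{h/\pi}.\tag{3.8}$$

We write $E^t(z)=e^{th(z-\gamma)}$ and $E=E^1$. The next proof uses a $\bar\partial$ correction, as in Hörmander's treatment of corona problems [9]. It also uses Andô's inequality [10]: if $T_1,T_2$ are commuting Hilbert space contractions and $g$ is analytic on $\mathbb D^2$ and continuous on its closure, then $\|g(T_1,T_2)\|\le\max_{|z_1|=|z_2|=1}|g|$.

**Lemma 3.4** *Uniformly in $t\in[0,1]$ and $\|H\|\le h$, with $\|e^H\|=e^{\gamma h}$,*

$$p_H(t)\le K\big[(1+o(1))e^{-hQ(\gamma,\tau)}+O(1/h)\big].\tag{3.9}$$

***Proof.*** If $|\gamma|+|\tau|>h^{-2/5}$, this follows from Eqs. (3.4) and (3.6). Assume the contrary, so that $\xi=O(h^{-2/5})$.

Let $V$ be the outer function with $V(0)>0$ and boundary modulus $1+e^{-h|\operatorname{Re}z-\gamma|}$. This modulus is Lipschitz, so $V$ is continuous on $\overline{\mathbb D}$, with $1\le|V|\le2$. The boundary values of $\log|V|$ tend to zero in $L^1$, so Eq. (3.7) applies. By Lemma 3.1(a), the function $W=e^{h\Phi}V$ satisfies $|W|=|E^t|+|E^{t-1}|$ on the circle.

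Let $\chi_0(z)$ equal $1$ for $\operatorname{Re}z\le\xi$ and $0$ for $\operatorname{Re}z\ge\xi+1/h$, and let it be affine in $\operatorname{Re}z$ on the intervening strip $S\subset\mathbb D$. With $d^2\zeta$ denoting area measure, put

$$C(z)=-\frac h{2\pi}\iint_S\frac{W(\zeta)}{z-\zeta}\,d^2\zeta,\qquad\chi=\chi_0-\frac CW.$$

The function $C$ is continuous, and $\bar\partial C=W\bar\partial\chi_0$ in the sense of distributions. Hence $\chi$ is analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$.

The functions $g_0=\chi E^t$ and $g_1=(1-\chi)E^{t-1}$ satisfy $g_0+g_1E=E^t$. Apply Andô's inequality to $g_0(z_1)+g_1(z_1)z_2$ and the contractions $H/h$ and $E(H/h)=e^H/\|e^H\|$. This gives

$$p_H(t)\le\max_{|z|=1}(|g_0|+|g_1|)\le e^{1+h\psi(\xi)}+\max_{|z|=1}|C(z)|.$$

The first term is $e^{O(h^{3/5})}=o(Z)$.

Fix a small $y_0>0$. By Lemma 3.1(c), $|W|/Z$ is exponentially small on the part of $S$ where $|\operatorname{Im}\zeta|\ge y_0$. Since $\iint_{\mathbb D}|z-\zeta|^{-1}d^2\zeta\le2\pi$, this part contributes $o(Z)$ to $C$. On the rest of $S$ we have $|z-\zeta|\ge1-y_0-o(1)$ for $|z|=1$. By Eq. (3.7), it contributes at most $(1+o(1))Z/(1-y_0)$. As $y_0$ is arbitrary, $p_H(t)\le(1+o(1))Z$, and Eq. (3.8) completes the proof. ■

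## 3.3 Extremal matrices

Fix $|\gamma|<1$. Let $z_1,\dots,z_d$ be the zeros of $1+E$ in $\mathbb D$, in any order. They are the points $\gamma+(2k-1)\pi i/h$, $k\in\mathbb Z$, that lie in $\mathbb D$. Put

$$\rho_k=\sqrt{1-|z_k|^2},\qquad\Theta(z)=\prod_{k=1}^d\frac{z-z_k}{1-\bar z_kz},$$

and let $T$ be the lower triangular matrix with

$$T_{jj}=z_j,\qquad T_{lj}=\rho_l\rho_j\prod_{j<k<l}(-\bar z_k)\quad(l>j).\tag{3.10}$$

This is the classical model matrix of $\Theta$, whose extremal properties go back to Refs. [11, 12]. The facts we need can be checked directly. Each of the maps

$$x_k'=z_kx_k+\rho_kc_{k-1},\qquad c_k=\rho_kx_k-\bar z_kc_{k-1}$$

is unitary on $\mathbb C^2$. Their composition $(x,c_0)\mapsto(x',c_d)$ has a unitary matrix of the form $\begin{bmatrix}T&u\\v^*&\alpha\end{bmatrix}$. Thus $\|T\|,\|u\|,\|v\|\le1$ and $T^*T=I-vv^*$.

If $x=(zI-T)^{-1}uc_0$, then $x'=zx$, and hence $c_k=c_{k-1}(1-\bar z_kz)/(z-z_k)$. Therefore $\alpha+v^*(zI-T)^{-1}u=1/\Theta(z)$.

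Set $A=A_{h,\gamma}=hT$. Its eigenvalues are distinct, so $e^A=-e^{\gamma h}I$. By Cauchy's formula,

$$f(t):=e^{-\gamma ht}v^*e^{tA}u=\frac1{2\pi i}\oint_{|z|=1}\frac{E^t}\Theta\,dz,\qquad|f(t)|\le p_A(t).\tag{3.11}$$

**Lemma 3.5** (a) *For fixed $|\gamma|<1$ and $t\in[0,1]$, we have $h^{-1}\log p_A(t)\to\varphi_\gamma(t)$.*

(b) *For $\gamma=0$, uniformly in $t\in[0,1]$,*

$$f(t)=K\big[(1+o(1))e^{-3\pi h\tau^2/8}+O(1/h)\big].$$

***Proof.*** The function $R=(1+E)/\Theta$ is analytic near $\overline{\mathbb D}$ and has no zeros in $\mathbb D$, so it is outer. The $z_k$ occur in conjugate pairs, so $R(0)>0$. Hence

$$V=R\exp\big(-h[G+(z-\gamma)/2]\big)$$

is outer, $V(0)>0$, and $E^{t-1}R=e^{h\Phi}V$. On the circle, $|V|=|1+E|/\max(1,|E|)\le2$, and

$$\big|\log|V|\big|\le-\log\big(1-e^{-h|\operatorname{Re}z-\gamma|}\big).$$

The right side is integrable and decreases to zero almost everywhere. Thus $V\to1$ locally uniformly, and Eq. (3.7) applies.

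On the left arc, $|E^t/\Theta|\le1$. On the right arc, $E^t/\Theta=E^{t-1}R-E^{t-1}/\Theta$, and the last term has modulus at most $1$. Therefore

$$\Big|f(t)-\frac1{2\pi i}\int_{\bar\omega}^{\omega}e^{h\Phi}V\,dz\Big|\le1.$$

For $t\in J_\gamma$, deform the path into the vertical chord through $\xi$ and the two circular arcs that join its ends to $\bar\omega$ and $\omega$. On these arcs $\operatorname{Re}z$ lies between $\gamma$ and $\xi$, so $\operatorname{Re}\Phi\le\psi(\xi)$. By Lemma 3.1(a), $0\le\psi(\xi)<\varphi_\gamma(t)$. The arcs and the error $1$ are therefore negligible, and $f(t)\sim Z$ uniformly on compact subsets of $J_\gamma$.

Together with Theorem 3.3, this proves (a) for $t\in J_\gamma$. Since $\|A\|\le h$, we also have

$$p_A(t)\ge p_A(t')e^{-h(t'-t)(1-\gamma)}\quad(t<t'),\qquad p_A(t)\ge p_A(t')e^{-h(t-t')(1+\gamma)}\quad(t>t').$$

For $t\notin J_\gamma$, let $t'\in J_\gamma$ approach the nearer endpoint and use Eq. (3.3). This proves (a) in general.

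Statement (b) follows from Eq. (3.8) when $|\tau|\le h^{-2/5}$. Otherwise both $f(t)/K$ and the Gaussian are $O(1/h)$, by Eqs. (3.4) and (3.6). ■

Thus the whole profile $\varphi_\gamma$ in Theorem 3.3 is optimal. To convert a large hump into a large error, we use the block construction of Van Loan [13]. For any $A$ with $e^A=-I$,

$$\mathcal H(A,\eta):=\begin{bmatrix}A&\eta I\\0&-A^*\end{bmatrix},\qquad e^{\mathcal H(A,\eta)}=-\begin{bmatrix}I&\eta\,\mathcal G(A)\\0&I\end{bmatrix},\qquad\mathcal G(A)=\int_0^1e^{tA}e^{tA^*}dt.\tag{3.12}$$

Indeed, the upper right block of the exponential is $\eta\int_0^1e^{tA}e^{-(1-t)A^*}dt$, and $e^{-A^*}=-I$.

The relative condition number of the exponential is $\kappa(H)=\|L_H\|\|H\|/\|e^H\|$, where $L_H(X)=\int_0^1e^{tH}Xe^{(1-t)H}dt$ is the Fréchet derivative [3, 4]. We put

$$\Lambda=K^2\int_{\mathbb R}e^{-3\pi h\tau^2/4}\,d\tau=K^2\sqrt{\frac4{3h}}=\frac{\sqrt3}4h^{-3/2}e^{2h/\pi}.\tag{3.13}$$

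**Theorem 3.6** *Every matrix satisfies $\kappa(H)\le\|H\|e^{2\|H\|/\pi}$. Moreover,*

$$\sup_{\|H\|\le h}\frac{\|e^{H/2}\|^2}{\|e^H\|}\sim\frac3{8h}\,e^{2h/\pi},\qquad\sup_{\|H\|\le h}\kappa(H)\sim\frac{\sqrt3}{4\sqrt h}\,e^{2h/\pi}.$$

***Proof.*** We have $\kappa(H)\le\|H\|\int_0^1p_H(t)p_H(1-t)\,dt$, so Theorem 3.3 gives the first claim. The asymptotic formula for the hump follows from Lemmas 3.4 and 3.5(b) at $t=\frac12$.

Since $Q(\gamma,\tau)+Q(\gamma,-\tau)\ge3\pi\tau^2/4$, Lemma 3.4 gives $\kappa(H)\le(1+o(1))h\Lambda$. For the reverse bound, take $A=A_{h,0}$ and $H=\mathcal H(A,0)$. Then $\|e^H\|=1$, and the eigenvalues show that $\|H\|\sim h$. Differentiating Eq. (3.12) in $\eta$ gives

$$\|L_H\|\ge\|\mathcal G(A)\|\ge v^*\mathcal G(A)v\ge\int_0^1|f(t)|^2dt\sim\Lambda.\qquad\blacksquare$$

# 4. Selection of the filtering parameter

## 4.1 Exact expansion of the filtering error

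A dyadic interval will mean an interval $[jt_s,(j+1)t_s]\subset[0,1]$ with $j$ an integer and $0\le s\le N$. A $k$-family is a set of $k$ dyadic intervals with disjoint interiors. Listed from left to right, they have lengths $t_{s_1},\dots,t_{s_k}$, and they leave gaps $y_0,\dots,y_k\ge0$ in $[0,1]$.

**Lemma 4.1** *The iteration (2.2) satisfies*

$$\hat F_N-e^H=\sum_{k\ge1}\ \sum_{k\text{-families}}(-1)^ke^{y_0H}B_{s_1}e^{y_1H}\cdots B_{s_k}e^{y_kH}.\tag{4.1}$$

*Also, $\sum_{k\text{-families}}t_{s_1}\cdots t_{s_k}\le(N+1)^k/k!$.*

***Proof.*** By induction, $\hat F_s$ is the corresponding sum over all families in $[0,t_s]$, including the empty family. Indeed, such a family is either the whole interval, which contributes $-B_s$, or a pair of families in the two halves. These pairs contribute $\hat F_{s-1}^2$. The second statement holds because the lengths of all dyadic intervals sum to $N+1$. ■

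## 4.2 Filtering relative to the intermediate exponential

Define

$$\sigma=\max_{|\gamma|\le1}\big[\varphi_\gamma(\tfrac12)+2\varphi_\gamma(\tfrac14)\big].\tag{4.2}$$

Eq. (3.4) gives $\sigma<3/\pi$. The concave function $\varphi_0$ has zero derivative at $\frac12$, so it is not linear on $[0,\frac12]$. Hence $2\varphi_0(\frac14)>\varphi_0(\frac12)=1/\pi$, and $\sigma>2/\pi$. Numerical evaluation of Eq. (4.2) gives $\sigma\approx0.816$, but no proof uses these digits.

**Theorem 4.2** *For all $H$, $s$, $h$, $N$ and $0<\varepsilon\le1$,*

$$h_s(H)\le e^{\sigma\|H\|},\qquad a_{\rm I}\ge\frac{\log2}{N+1}\,e^{-\sigma h}.$$

*Conversely, uniformly in $N\ge2$ and $0<\varepsilon\le1$,*

$$\sup_{\|H\|\le h}h_{N-2}(H)\ge e^{(\sigma-o(1))h},\qquad a_{\rm I}\le e^{-(\sigma-o(1))h}.$$

***Proof.*** The lengths and gaps of a $k$-family are $2k+1$ numbers with sum $1$. We claim that the values of $\varphi_\gamma$ at these numbers sum to at most $k\sigma$.

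If $k=1$, one of the three numbers is at least $\frac12$, because the interval is dyadic. The triple therefore majorizes $(\frac12,\frac14,\frac14)$, and concavity proves the claim.

If $k\ge2$, put $q=1/(2k+1)$. By concavity the sum is at most $(2k+1)\varphi_\gamma(q)$. Also $\varphi_\gamma(t)\ge\frac{1-t}{1-q}\varphi_\gamma(q)$ for $t\ge q$. Thus

$$\sigma\ge\frac2{1-q}\varphi_\gamma(q)=\frac{2k+1}k\varphi_\gamma(q),$$

which proves the claim.

The case $k=1$ and Theorem 3.3 give the bound on $h_s$. Under rule (I), the claim and Lemma 4.1 bound the relative error by $\exp\big((N+1)a\varepsilon e^{\sigma h}\big)-1$. For the stated value of $a$, this is $2^\varepsilon-1\le\varepsilon$.

For the converse, let $\gamma$ attain the maximum in Eq. (4.2). Since $\varphi_{\pm1}=0$, we have $|\gamma|<1$. Take $A=A_{h-6\pi,\gamma}$. By Lemma 3.5(a),

$$D:=p_A(\tfrac14)^2p_A(\tfrac12)=e^{(\sigma-o(1))h},$$

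and $h_{N-2}(A)\ge D/4$.

Let $F=e^{A/4}$, and choose $X$ of rank one and norm one with $\|FXF^2\|=\|F\|\|F^2\|$. For $0\le l\le3$, put $Y_l=\sum_{j=0}^3i^{lj}F^{3-j}XF^j$. Since $FXF^2=\frac14\sum_l(-1)^lY_l$, some $l$ satisfies $\|Y_l\|\ge\|F\|\|F^2\|$.

For this $l$, take $H=A\oplus(A+2\pi ilI)$. Then $\|H\|\le h$, $\|e^H\|=\|e^A\|$ and $F_{N-2}=F\oplus i^lF$. Let $B_{N-2}$ have upper right block $\frac14a\varepsilon\|F\|X$ and zero blocks elsewhere, and let the other $B_s$ vanish. Rule (I) holds, and the relative error is

$$\frac{a\varepsilon\|F\|\|Y_l\|}{4\|e^A\|}\ge\frac{a\varepsilon D}4.$$

Hence $a_{\rm I}\le4/D$. ■

The hypothesis on $h_s$ used in Ref. [1] can therefore fail by an exponential factor, and the worst exponent occurs two squarings before the end.

## 4.3 Filtering relative to the final exponential

Rule (II) avoids one of the three humps in Eq. (2.3). For this rule we obtain the leading constant as well as the exponent. The condition $N\ge\log_2h$ below is the scaling constraint of Section 2.

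**Theorem 4.3** *For all $h$, $N$ and $0<\varepsilon\le1$, we have $a_{\rm II}\ge\frac{\log2}{N+1}e^{-2h/\pi}$. Uniformly in $N\ge\log_2h$ and $0<\varepsilon\le1$,*

$$a_{\rm II}\sim\frac4{\sqrt3}\,\frac{h^{3/2}e^{-2h/\pi}}{N-\frac12\log_2h}.\tag{4.3}$$

***Proof.*** By Theorem 3.3 and Lemma 4.1, the $k$-families contribute a relative error of at most

$$e^{(k+1)h/\pi}\,\frac{\big((N+1)a\varepsilon\big)^k}{k!}.\tag{4.4}$$

Since $k+1\le2k$, the first statement follows as in Theorem 4.2.

Put $N'=N-\frac12\log_2h\ge N/2$. The right side of Eq. (4.3) is $1/(\Lambda N')$. If $a\le1/(\Lambda N')$, the sum of (4.4) over $k\ge2$ is $O(\varepsilon h^3e^{-h/\pi})=o(\varepsilon)$.

Now consider $k=1$. The stage with $m=2^{N-s}$ contributes at most

$$\frac{a\varepsilon}m\sum_{j=0}^{m-1}p_H\Big(\frac jm\Big)p_H\Big(\frac{m-1-j}m\Big).\tag{4.5}$$

For $m=1$ this equals $a\varepsilon$ and is negligible. For $m\ge2$, let $\nu_j=(j+\frac12)/m-\frac12$. The two values of $\tau$ in Eq. (4.5) are $\pm\nu_j-\frac1{2m}$, and their values of $Q$ sum to

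$$2Q\Big(\gamma,-\frac1{2m}\Big)+\frac{3\pi}4\nu_j^2\ge\frac{3\pi}4\nu_j^2.$$

By Lemma 3.4, the expression (4.5) is at most

$$a\varepsilon\Lambda\big[(1+o(1))\vartheta_m+O(h^{-1/2})\big],\qquad\vartheta_m=\sqrt{\frac{3h}4}\,\frac1m\sum_{j=0}^{m-1}e^{-3\pi h\nu_j^2/4}.$$

The $\nu_j$ are the odd multiples of $1/(2m)$ in $(-\frac12,\frac12)$. Comparison with the Gaussian integral gives $\vartheta_m\le2$. Moreover, $\vartheta_m\to0$ uniformly for $m\le\sqrt h/\log h$, and $\vartheta_m\to1$ uniformly for $m\ge\sqrt h\log h$. The latter range contains $(1+o(1))N'$ stages, and only $O(\log\log h)$ stages lie between the two ranges. The terms with $k=1$ thus contribute at most $(1+o(1))a\varepsilon\Lambda N'$. This proves $a_{\rm II}\ge(1-o(1))/(\Lambda N')$.

For the reverse inequality, take $H=\mathcal H(A_{h,0},0)$, for which $\|e^H\|=1$. At the stages with $m\ge\sqrt h\log h$, let $B_s$ have upper right block $(a\varepsilon/m)uu^*$ and zero blocks elsewhere. Let the other $B_s$ vanish. Rule (II) holds, and the terms with $k\ge2$ in Eq. (4.1) are zero. Since $e^{-A^*}=-I$, the upper right block $Y$ of the error satisfies

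$$v^*Yv=a\varepsilon\sum_m\frac1m\sum_{j=0}^{m-1}f\Big(\frac jm\Big)\overline{f\Big(\frac{j+1}m\Big)}.$$

Here the values of $\tau$ are $\nu_j\mp\frac1{2m}$, and $h/m^2\to0$ uniformly. By Lemma 3.5(b), $v^*Yv=(1+o(1))a\varepsilon\Lambda N'$. Hence $a_{\rm II}\le(1+o(1))/(\Lambda N')$. ■

The extremal matrix has $\|e^H\|=1$. Eq. (4.3) therefore also gives the largest safe parameter for the absolute test $\|B_s\|\le a\varepsilon t_s$ on the class $\|e^H\|\ge1$. For general $H$, rule (II) can be enforced with any lower bound on $\|e^H\|$, such as $e^{\operatorname{Re}\operatorname{tr}H/n}$. The explicit safe values in Theorems 4.2 and 4.3 rest on Theorem 3.3, so they hold in every induced norm.

# 5. Banded example

The lower bounds of Section 4 use dense blocks and freely chosen matrices $B_s$. We now show that nearly the same loss as in Theorem 4.3 occurs at a bandwidth independent of $h$ and $n$, with the entries selected by the algorithm itself. Fix an integer $b\ge11$, and put

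$$\delta=6\left(\tfrac34\right)^b<\tfrac12,\qquad c_b=\frac2\pi-12\left(\tfrac34\right)^b.$$

Then $0<c_b<\frac2\pi(1-3\delta)$.

## 5.1 A banded matrix with a large hump

**Lemma 5.1** *For large $h$, there is a lower triangular matrix $A$ of order $d\le h/\pi+1$ and lower bandwidth at most $b$ such that*

$$1<\|A\|\le h-1,\qquad e^A=-I,\qquad\|\mathcal G(A)\|\ge\exp\Big(\Big[\frac2\pi(1-3\delta)-o(1)\Big]h\Big).$$

***Proof.*** Let $h'=(h-1)/(1+\delta)$, and form the matrix $T$ of Eq. (3.10) with parameters $h'$ and $\gamma=0$. The proportion of the $z_k$ with $|z_k|\le9/16$ tends to $9/16$. We may therefore order them so that this inequality holds for every even $k$. Then $|T_{lj}|\le(3/4)^{l-j-2}$ for $l>j$.

Let $T_b$ retain the diagonal and the first $b$ subdiagonals of $T$. Summing over the removed subdiagonals gives

$$\|T-T_b\|\le\sum_{k>b}(3/4)^{k-2}\le\delta.$$

Put $A=h'T_b$. Then $\|A\|\le h-1$. Truncation has not changed the eigenvalues, so $e^A=-I$, and $\|A\|\ge h'-2\pi>1$.

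Since $T^*T=I-vv^*$, the matrix $T$ has $d-1$ singular values equal to $1$. The $d-1$ largest singular values of $T_b$ are thus at least $1-\delta\ge e^{-2\delta}$. By Stirling's formula, $|\det T_b|=\prod|z_k|=e^{-h'/\pi+o(h)}$. Since $d\le h'/\pi+1$,

$$\|T_b^{-1}\|\ge\frac{e^{-2\delta(d-1)}}{|\det T_b|}\ge e^{(1-2\delta)h'/\pi-o(h)}\ge e^{(1-3\delta)h/\pi-o(h)}.$$

Finally, $\int_0^1e^{tA}dt=-2A^{-1}$. For every vector $y$, the Cauchy–Schwarz inequality gives

$$y^*\mathcal G(A)y=\int_0^1\|e^{tA^*}y\|^2dt\ge4\|(A^{-1})^*y\|^2.$$

Hence $\|\mathcal G(A)\|\ge4\|A^{-1}\|^2$, and the result follows. ■

## 5.2 Behavior of the filtering algorithm

We recall the remaining details of Algorithm 4.2 of Ref. [1]. With $H_0=H2^{-N}$, it sets $\hat S_1=H_0$, obtains $\hat S_k$ by filtering $\hat S_{k-1}H_0/k$, and forms $\hat T_0=\sum_{k=1}^M\hat S_k$. It then obtains $\hat T_s$ by filtering $2\hat T_{s-1}+\hat T_{s-1}^2$ with budget $\varepsilon_g=ar_s$, and returns $I+\hat T_N$.

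The filter, Algorithm 4.1 of Ref. [1], keeps an entry only if its modulus exceeds one of a sequence of thresholds. The first threshold is $\varepsilon_g$. A threshold $\varepsilon_f$ is followed, if necessary, by $\varepsilon_g\varepsilon_f/\|B\|$, where $B$ consists of the entries not yet kept.

**Theorem 5.2** *Fix $b\ge11$ and $0<\varepsilon_{\rm tol}<1$. For all large $h$ and every $n\ge h$, there is $H\in\mathbb C^{n\times n}$ with $\|H\|\le h$ and $\lambda(H)\le4b$ that has the following property. Run Algorithm 4.2 of Ref. [1] in exact arithmetic, using the spectral or the Frobenius norm, with any parameter*

$$a\ge e^{-c_bh}.$$

*Then its output has relative error at least $1-o(1)$ in the spectral norm. In particular, this holds for the suggested parameter $a=1/\|H\|$ in either norm.*

***Proof.*** Choose $c'$ with $c_b<c'<\frac2\pi(1-3\delta)$, and let $\eta=e^{-c'h}$. With $A$ from Lemma 5.1, set

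$$H=\mathcal H(A,\eta)\oplus0.$$

For large $h$, we have $2d\le h\le n$ and $1<\|H\|\le h$, so $N\ge1$. Interleaving the coordinates of the two blocks gives $\lambda(H)\le4b$. Every matrix passed to the filter is block upper triangular and vanishes outside the leading $2d\times2d$ block. We show that its upper right block is removed entirely after the first squaring.

First, $r_N$ is not much smaller than $\varepsilon_{\rm tol}$. In this paragraph the norm is the one used by the algorithm, so $\|H\|\le h^{3/2}$. For $N_0=\lceil\log_2\|H\|\rceil$, the quantity (2.1) is at most $2^{N_0}e/(M+1)!$. Hence some pair $(M_0,N_0)$ with $M_0=O(\log h)$ is feasible, and the selected pair satisfies $M2^N\le2M_0\|H\|$. The pair $(M-1,N)$ violates the tolerance. This follows from minimality, or, if $M=1$, from the fact that (2.1) is at least $\|H\|$ for degree zero. Termwise comparison of the two series gives

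$$r_N\ge\frac x{M+1}\,\varepsilon_{\rm tol}\ge\frac{\varepsilon_{\rm tol}}{4M_0}.\tag{5.1}$$

Second, the filter removes every entry of modulus at most $\varepsilon_g/h$. Indeed, after a threshold $\varepsilon_f$ has been applied, $B$ has at most $h^2$ nonzero entries, each of modulus at most $\varepsilon_f$. So $\|B\|\le h\varepsilon_f$ in either norm, and the next threshold is at least $\varepsilon_g/h$.

Third, the upper right block, marked by the superscript $12$, is small. Filtering does not increase the Frobenius norm of any block. Since $\|H_0\|\le1$ and $H_0$ has rank at most $h$, induction gives

$$\|\hat S_k\|_F\le\frac{\sqrt h}{k!},\qquad\|\hat S_k^{12}\|_F\le\frac{\sqrt h\,\eta2^{-N}}{(k-1)!}.$$

Thus $\|\hat T_0\|_F\le2\sqrt h$ and $\|\hat T_0^{12}\|_F\le3\sqrt h\,\eta2^{-N}$, and so

$$\|(2\hat T_0+\hat T_0^2)^{12}\|_F\le18h\eta2^{-N}.$$

The budget at this stage is $\varepsilon_g=2ar_N2^{-N}$. The block is therefore removed if $9h^2\eta\le ar_N$. This holds for large $h$, by Eq. (5.1) and $c'>c_b$.

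All later iterates are block diagonal. By Eq. (3.12), the relative error of the output is at least

$$\frac{\eta\|\mathcal G(A)\|}{1+\eta\|\mathcal G(A)\|}.$$

By Lemma 5.1 and the choice of $c'$, this tends to $1$. ■

# 6. Conclusions

The filtering error of the SSA is controlled by the inequality $\|e^{tH}\|\le e^{\|H\|/\pi}\|e^H\|^t$. Model matrices with equally spaced eigenvalues show that its constant is optimal. They also give the asymptotics of the largest hump and the largest condition number.

This determines how far the filtering rules of Ref. [1] can be improved when only $\|H\|\le h$ is known. If the discarded parts are measured against the intermediate exponentials, the optimal exponent is $\sigma>2/\pi$. If they are measured against powers of $\|e^H\|$, it is $2/\pi$, and Eq. (4.3) gives the largest safe parameter asymptotically. For the original algorithm, real bandwidth at most $4b$, with $b\ge11$, already forces an exponent of at least $2/\pi-12(3/4)^b$.

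These are worst-case statements. They are consistent with the conditional estimate and the experiments of Ref. [1], and they show that a polynomially small parameter needs a hypothesis on $H$ beyond its norm and a general bandwidth bound. We have not determined the exact exponent for each fixed bandwidth, or the growth as a function of the Frobenius norm.
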